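\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\def\N{\mathbb{N}}
\def\L{\mathbf{L}}
\def\K{\mathbf{K}}
\def\S{\mathbf{S}}
\def\G{\mathbf{G}}
\def\D{\Diamond}
\def\dist{\mathrm{dist}}
\begin{document}
\title{About the unification type of\\ Geach logics and pretransitive modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unifier of a formula in a normal modal logic is a substitution that turns the formula into a theorem.
The logic is nullary when the unifiers of some formula cannot all be obtained as instances of maximally general ones.
A Geach logic is a logic axiomatized by formulas of the form $\D^{k}\Box^{l}x\rightarrow\Box^{m}\D^{n}x$.
We determine the type of elementary unification in every Geach logic containing $(\mathbf{T})$: $\S4$ is finitary, $\S4.2$ and the logics that are both weakly transitive and weakly symmetric are unitary, and all the others are nullary.
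This rests on two results that do not assume reflexivity.
First, Ghilardi's theorem on $\K4$ does not extend to its pretransitive analogues: for $m>l\geq2$, the logics $\K+(\Box^{l}x\rightarrow\Box^{m}x)$ and $\K+(\D^{l+1}x\rightarrow\D^{\leq l}x)$ are nullary.
Second, every Geach logic that is not weakly transitive is nullary.
With parameters, the second result extends to all logics determined by classes of frames closed under direct products.
Without parameters, it does not extend to all normal modal logics: the logic of the recession frame is unitary and is not weakly transitive.
\end{abstract}

\section{Introduction}

To unify a formula $\varphi$ in a normal modal logic is to find a substitution $\sigma$ making $\sigma(\varphi)$ a theorem.
One would like to describe all such substitutions by a list of pairwise incomparable ones, of which every other is an instance.
The logic is unitary, finitary or infinitary according to the size that these lists need to have.
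It is nullary if some unifiable formula has no such list~\cite{BG11,Dzik}.
Unification is elementary when every atom may be substituted, and it is with parameters when some atoms are held fixed.

Ghilardi~\cite{Ghilardi} proved that $\K4$ and $\S4$ are finitary.
The logics $\S4.2$ and $\S5$ are unitary~\cite{GS,BG11}.
On the other side, Je\v{r}\'abek~\cite{Jerabek} proved that $\K$ is nullary.
His argument was carried over to $\mathbf{Alt}_{1}$~\cite{BT} and, with parameters, to $\mathbf{KD}$~\cite{KD}, to $\mathbf{KT}$~\cite{KT} and, by Balbiani and Gencer~\cite{KB}, to $\mathbf{KB}$, $\mathbf{KDB}$ and $\mathbf{KTB}$.
The last paper asks for the types of the Church--Rosser logics $\mathbf{KG}$, $\mathbf{KDG}$ and $\mathbf{KTG}$, and of the logics $\K+\Box^{n}\bot$.
The latter have since been shown to be finitary for $n\geq2$~\cite{BGRT,Lukashov}.
It is also known by now that a tabular logic can be nullary~\cite{DKW} and that unifiability in $\K$ is undecidable~\cite{Pawlowski}.

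Apart from $\K+\Box^{n}\bot$ and the tabular examples, all the logics just named are Geach logics, a family introduced by Lemmon and Scott~\cite{LS}.
So far they have been treated one at a time.
The known results suggest that the type is governed by weak transitivity, that is, by a uniform bound on the number of steps needed to reach a reachable state.
We show that one half of this is right for Geach logics and that the other half is wrong.
Unless parameters are mentioned, unification is elementary.
\begin{itemize}
\item Weak transitivity is not enough. For $m>l\geq2$, the logics $\K+(\Box^{l}x\rightarrow\Box^{m}x)$ and $\K+(\D^{l+1}x\rightarrow\D^{\leq l}x)$ are nullary. So are their extensions by seriality, reflexivity or confluence (Proposition~\ref{p:funnel}).
\item Every Geach logic that is not weakly transitive is nullary (Proposition~\ref{p:geach}). This includes $\mathbf{KG}$, $\mathbf{KDG}$ and $\mathbf{KTG}$, and it removes the parameters from~\cite{KT,KD,KB}.
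\item Among the Geach logics containing $(\mathbf{T})$, the only finitary one is $\S4$. The unitary ones are $\S4.2$ and those that are weakly transitive and weakly symmetric. All the others are nullary (Proposition~\ref{p:main}).
\item With parameters, every logic that is determined by a class of frames closed under direct products and is not weakly transitive is nullary (Proposition~\ref{p:products}).
\item The logic of the recession frame is not weakly transitive. It is unitary without parameters and nullary with them (Proposition~\ref{p:recession}).
\end{itemize}
Some weakly transitive Geach logics without $(\mathbf{T})$ are left unclassified; see the Conclusion.

Several ideas are borrowed.
Our test for nullariness follows the plan of~\cite{Jerabek}.
Merging two unifiers by means of a fresh variable comes from filtering unification~\cite{GS}.
Section~\ref{s:return} adapts the idea, used by Marra and Spada~\cite{MS} for \l{}ukasiewicz logic, of lifting a circle-valued unifier to the line.
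The connective $\boxplus$ of Section~\ref{s:outside} is a variant of the one in~\cite{KB}.
The obstruction of Section~\ref{s:funnel} differs from that of~\cite{Jerabek,KB}: it concerns the number of variables of a unifier and not its modal degree.
For background on modal logic, see~\cite{BRV}.

\section{Syntax}

\paragraph{Formulas}
Formulas are built with the Boolean connectives and $\Box$ from countably many {\it variables} and, in unification with parameters, countably many {\it parameters}.
We put $\D\varphi::=\neg\Box\neg\varphi$.
We write $\Box^{n}$ and $\D^{n}$ for $n$-fold iterations, and we put
\[
\D^{\leq n}\varphi::=\bigvee_{0\leq i\leq n}\D^{i}\varphi,
\qquad
\Box^{\leq n}\varphi::=\bigwedge_{0\leq i\leq n}\Box^{i}\varphi.
\]
The {\it degree} of a formula is its depth of nesting of $\Box$.
A {\it substitution} replaces finitely many variables by formulas and fixes the parameters.

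\paragraph{Logics}
By a {\it logic} we mean a normal modal logic.
A logic is {\it weakly transitive} (or pretransitive) if it contains $\D^{r+1}x\rightarrow\D^{\leq r}x$ for some $r$.
It is {\it weakly symmetric} if it contains $x\rightarrow\Box\D^{\leq r}x$ for some $r$.
For $k,l,m,n\in\N$, the {\it Geach axiom} $\G(k,l,m,n)$ is
\[
\D^{k}\Box^{l}x\rightarrow\Box^{m}\D^{n}x.
\]
A {\it Geach logic} is the least logic containing a given set, possibly infinite, of Geach axioms.

\section{Semantics}

\paragraph{Frames and models}
Frames $(W,R)$, valuations and truth are defined as usual.
We say that $s$ {\it sees} $t$ if $sRt$.
A {\it walk} of length $n$ is a sequence $w_{0}Rw_{1}R\ldots Rw_{n}$.
We write $sR^{n}t$, or $t\in R^{n}(s)$, if there is a walk of length $n$ from $s$ to $t$.
The least such $n$ is $\dist(s,t)$, which is $\infty$ if there is none.
A walk $w_{0},\ldots,w_{n}$ is a {\it geodesic} if $\dist(w_{0},w_{n})=n$.
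In the {\it direct product} of two frames, $(s,t)$ sees $(s',t')$ iff $s$ sees $s'$ and $t$ sees $t'$.
An {\it $\L$-frame} is a frame validating the logic $\L$.

For a valuation $V$ and a substitution $\sigma$, let $V^{\sigma}$ agree with $V$ on parameters and give to each variable $x$ the truth set of $\sigma(x)$ under $V$.
We use the following standard facts freely~\cite{BRV}.
\begin{itemize}
\item $\sigma(\varphi)$ is true at $s$ under $V$ iff $\varphi$ is true at $s$ under $V^{\sigma}$.
\item {\it Locality:} the truth at $s$ of a formula of degree at most $d$ depends only on the valuation at the states $t$ with $\dist(s,t)\leq d$.
\item Truth is invariant under bisimulations, and hence under generated submodels and bounded morphisms. The projections of a direct product of serial frames are bounded morphisms.
\end{itemize}

\begin{lemma}[Lemmon and Scott~\cite{LS}]\label{l:LS}
A frame validates $\G(k,l,m,n)$ iff, whenever $sR^{k}t$ and $sR^{m}u$, there is $v$ with $tR^{l}v$ and $uR^{n}v$.
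Every Geach logic is determined by its frames.
\end{lemma}

These conditions are preserved by direct products, since $v$ can be chosen coordinatewise.

\begin{lemma}\label{l:geodesic}
Let $\L$ be determined by a class $C$ of frames.
If $\L$ is not weakly transitive then there are geodesics of every length in frames of $C$.
\end{lemma}
\begin{proof}
A frame refutes $\D^{r+1}x\rightarrow\D^{\leq r}x$ iff it has a geodesic of length $r+1$.
\end{proof}

\section{Unification}

\paragraph{Unification types}
Fix a logic $\L$ and a formula $\varphi$.
A {\it unifier} of $\varphi$ is a substitution $\sigma$ with $\sigma(\varphi)\in\L$.
We write $\sigma\preceq\tau$ if there is a substitution $\upsilon$, called a {\it witness}, such that $(\upsilon(\sigma(x))\leftrightarrow\tau(x))\in\L$ for all variables $x$ of $\varphi$.
As in~\cite{Ghilardi}, substitutions are thus compared on the variables of $\varphi$; see~\cite{BF} about this convention.
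The {\it variables} and the {\it degree} of $\sigma$ are the variables and the greatest degree of the formulas $\sigma(x)$, for $x$ in $\varphi$.

A set $\Sigma$ of unifiers is {\it complete} if each unifier $\tau$ satisfies $\sigma\preceq\tau$ for some $\sigma\in\Sigma$.
It is {\it minimal} if distinct members are incomparable.
A unifiable formula is {\it nullary} if it has no minimal complete set of unifiers.
Otherwise it is {\it unitary}, {\it finitary} or {\it infinitary} according to whether such a set has one element, is finite with more than one element, or is infinite.
The type of $\L$ is the worst type of a unifiable formula, in the order unitary, finitary, infinitary, nullary.

A parameter-free formula has the same type whether or not parameters are allowed in substitutions.
Indeed, replacing the parameters of a unifier by fresh variables gives a unifier that is at least as general.
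Moreover, parameters in a witness between parameter-free unifiers can be replaced by $\bot$.
Hence all our elementary nullariness results hold with parameters as well.

\paragraph{A test for nullariness}
The following lemma holds with or without parameters.

\begin{lemma}\label{l:test}
Let $\iota,\sigma_{1},\sigma_{2},\ldots$ be unifiers of $\varphi$. Suppose that
\begin{enumerate}
\item[(a)] for each unifier $\sigma\preceq\iota$ and each $k$, there is a unifier $\theta$ with $\theta\preceq\sigma$ and $\theta\preceq\sigma_{k}$,
\item[(b)] no unifier $\sigma$ satisfies $\sigma\preceq\sigma_{k}$ for all $k$.
\end{enumerate}
Then $\varphi$ is nullary.
\end{lemma}
\begin{proof}
Let $\Sigma$ be minimal and complete, and take $\sigma\in\Sigma$ with $\sigma\preceq\iota$.
Given $k$, take $\theta$ as in (a) and $\sigma'\in\Sigma$ with $\sigma'\preceq\theta$.
Then $\sigma'\preceq\sigma$, so $\sigma'=\sigma$ and $\sigma\preceq\sigma_{k}$.
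This contradicts (b).
\end{proof}

In our applications $\iota$ takes only the values $\top$ and $\bot$.
We adopt two conventions.
\begin{itemize}
\item When checking (a), we rename the variables of $\sigma$ so that they differ from those of $\sigma_{k}$. We write $\upsilon_{0}$ for a witness of $\sigma\preceq\iota$ that sends the variables of $\sigma$ to variable-free formulas and moves no other variable. It is obtained from any witness by substituting $\bot$.
\item When checking (b), we write $\upsilon$ for a witness of $\sigma\preceq\sigma_{k}$. On an $\L$-frame, for every valuation $V$ and every $x$ in $\varphi$, the truth set of $\sigma(x)$ under $V^{\upsilon}$ is the truth set of $\sigma_{k}(x)$ under $V$.
\end{itemize}
The symbols $\varphi$, $\iota$ and $\sigma_{k}$ receive a new meaning in each application.

\section{Playing with Geach axioms}

The axioms $\G(k,l,m,n)$ and $\G(m,n,k,l)$ are dual, so they axiomatize the same logic.
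Up to this exchange, every Geach axiom has one of the following forms, and we assume from now on that it is so written:
\begin{itemize}
\item a {\it confluence axiom}, where $l\geq1$ and $n\geq1$,
\item a {\it return axiom} $\G(k,l,m,0)$, where $k\geq1$,
\item a {\it reduction axiom} $\Box^{l}x\rightarrow\Box^{m}x$, where $l\geq1$ or $m=0$. It expresses $R^{m}\subseteq R^{l}$.
\end{itemize}
(For $m\geq1$, the axiom $x\rightarrow\Box^{m}x$ is the dual of the return axiom $\G(m,0,0,0)$.)
We call $\G(k,l,m,n)$ {\it balanced} if $k+l=m+n$.

\begin{lemma}\label{l:step}
Let a frame validate the return axiom $\G(k,l,m,0)$, and let $c=k+l-m-1$.
If $sRt$ and $s$ ends a walk of length $k-1$, then $R^{j}(s)\subseteq R^{j+c}(t)$ for all $j\geq m$.
\end{lemma}
\begin{proof}
Let $s'R^{k-1}s$ and $sR^{j}u$.
There is $v$ with $s'R^{m}v$ and $vR^{k-1+j-m}u$.
Since $s'R^{k}t$, the axiom gives $tR^{l}v$.
Hence $tR^{j+c}u$.
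\end{proof}

\begin{lemma}\label{l:cases}
Let $\L$ be a Geach logic that has a return axiom and is not weakly transitive.
Then all axioms of $\L$ are balanced, or there are $h\geq0$ and $b\geq1$ such that
\begin{equation}\label{e:return}
\text{in every $\L$-frame, if $sRt$ and $s$ ends a walk of length $h$, then $tR^{b}s$.}
\end{equation}
\end{lemma}
\begin{proof}
Let $\G(k,l,m,0)$ be the return axiom and let $c=k+l-m-1$.
By Lemma~\ref{l:geodesic}, for any $j$ some $\L$-frame has a geodesic $w_{0},\ldots,w_{k-1+j}$.
Put $s=w_{k-1}$ and $e=w_{k-1+j}$, so that $\dist(s,e)=j$.
We take $j$ large.

\noindent{\bf ---~Case $c\leq-2$:}
By Lemma~\ref{l:step}, $w_{k}R^{j+c}e$.
So $\dist(s,e)\leq j+c+1<j$, which is impossible.

\noindent{\bf ---~Case $c=-1$:}
Suppose some axiom $\G(k',l',m',n')$ of $\L$ is not balanced.
Let $i<i'$ be the two numbers $k'+l'$ and $m'+n'$.
Applying this axiom to $s$, $w_{k-1+k'}$ and $w_{k-1+m'}$, we obtain $u\in R^{i}(s)\cap R^{i'}(s)$.
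Apply Lemma~\ref{l:step} to each step of a walk of length $i'$ from $s$ to $u$.
As $j\geq m+i'$, this gives $e\in R^{j-i'}(u)$.
So $\dist(s,e)\leq j-i'+i<j$, which is impossible.

\noindent{\bf ---~Case $c\geq0$:}
Put $h=k-1+m$ and $b=m+(m+1)c$.
Let $s_{m}Rs_{m+1}$ in an $\L$-frame, where $s_{m}$ ends a walk of length $h$.
Then there is a walk $s_{0},\ldots,s_{m}$ in which $s_{0}$ ends a walk of length $k-1$.
Applying Lemma~\ref{l:step} $m+1$ times, we get $s_{m}\in R^{m}(s_{0})\subseteq R^{b}(s_{m+1})$.
This is~(\ref{e:return}).
Finally $b\neq0$, since otherwise no geodesic would have length $h+1$.
\end{proof}

\section{About the nullariness of pretransitive logics}\label{s:funnel}

An {\it $l$-funnel} is a finite reflexive frame in which all finite distances are at most $l$ and some state is seen by all states.
An $l$-funnel validates every confluence axiom.
It validates the reduction axiom $\Box^{l'}x\rightarrow\Box^{m'}x$ whenever $m'\leq l'$ or $l'\geq l$.

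In this section, $m>l\geq2$ and $\L$ is a logic that contains $\D^{m}x\rightarrow\D^{\leq l}x$ and is valid in all $l$-funnels.
Let $\chi::=x\wedge\Box y$ and
\[
\varphi::=(\neg\chi\wedge\D^{\leq l}\chi)\rightarrow\D(\D^{\leq l-1}\chi\wedge\neg z).
\]
Let $\iota$ send $x$, $y$ and $z$ to $\bot$. It is a unifier of $\varphi$.
For $k\geq1$, take variables $u_{1},\ldots,u_{k}$, put $\chi_{i}::=u_{i}\wedge\Box y$ and define
\[
\sigma_{k}(x)=\bigvee_{i}u_{i},\qquad
\sigma_{k}(y)=y,\qquad
\sigma_{k}(z)=\bigvee_{i}\Big(\D^{m-1}\chi_{i}\wedge\bigwedge_{j\geq i}\neg\D^{\leq l-1}\chi_{j}\Big).
\]
One may think of the states satisfying $\chi$ as targets, to which $\sigma_{k}$ assigns $k$ ranks.
The variable $z$ marks the states having a long walk to a target that outranks all nearby targets.

We check the next two lemmas in the canonical model of $\L$, where exactly the members of $\L$ are true everywhere.
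Since $\D^{m}x\rightarrow\D^{\leq l}x$ is a Sahlqvist formula, in this model $sR^{m}t$ implies $\dist(s,t)\leq l$.
In particular all finite distances are less than $m$.

\begin{lemma}\label{l:f1}
Each $\sigma_{k}$ is a unifier of $\varphi$.
\end{lemma}
\begin{proof}
The formula $\sigma_{k}(\chi)$ is equivalent to $\bigvee_{i}\chi_{i}$.
Suppose $s\models\neg\sigma_{k}(\chi)\wedge\D^{\leq l}\sigma_{k}(\chi)$.
Let $i$ be greatest such that $s\models\D^{\leq l}\chi_{i}$.
Since $s\not\models\chi_{i}$, some successor $t$ of $s$ satisfies $\D^{\leq l-1}\chi_{i}$.
If $t\models\sigma_{k}(z)$, then $t\models\D^{m-1}\chi_{j}$ for some $j>i$.
Then $s\models\D^{m}\chi_{j}$, so $s\models\D^{\leq l}\chi_{j}$, against the choice of $i$.
Hence $t\models\D^{\leq l-1}\sigma_{k}(\chi)\wedge\neg\sigma_{k}(z)$.
\end{proof}

\begin{lemma}\label{l:f2}
Condition (a) of Lemma~\ref{l:test} holds.
\end{lemma}
\begin{proof}
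Let $\sigma\preceq\iota$ be a unifier and let $v$ be a fresh variable.
Put $I::=\Box^{\leq m-1}v$ and $J::=\Box^{\leq m-1}\neg v$.
We identify these formulas with their truth sets, which are disjoint and closed under successors.

Obtain $\sigma'$ from $\sigma$ by replacing each of its variables $w$ by $(I\wedge w)\vee(\neg I\wedge\upsilon_{0}(w))$.
Obtain $\sigma'_{k}$ from $\sigma_{k}$ by replacing each $u_{i}$ by $u_{i}\wedge J$, and $y$ by $y\wedge J$.
Both are instances of unifiers, so both are unifiers.
The formulas $\sigma'(x)$ and $\sigma'(y)$ are false throughout $J$.
The formulas $\sigma'_{k}(x)$ and $\sigma'_{k}(y)$ are false outside $J$.
Define
\begin{gather*}
\theta(x)=\sigma'(x)\vee\sigma'_{k}(x),\qquad\theta(y)=\sigma'(y)\vee\sigma'_{k}(y),\\
\theta(z)=(I\wedge\sigma'(z))\vee(J\wedge\sigma'_{k}(z)).
\end{gather*}
Substituting $\top$ for $v$ shows that $\theta\preceq\sigma$.
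Substituting $\bot$ for $v$ shows that $\theta\preceq\sigma_{k}$.

Since $\chi$ is positive, each of $\sigma'(\chi)$ and $\sigma'_{k}(\chi)$ implies $\theta(\chi)$.
Moreover $\theta(\chi)$ agrees with $\sigma'(\chi)$ on $I$ and with $\sigma'_{k}(\chi)$ on $J$.
Suppose $s\not\models\theta(\chi)$, $e\models\theta(\chi)$ and $\dist(s,e)\leq l$.
We need a successor $t$ of $s$ satisfying $\D^{\leq l-1}\theta(\chi)\wedge\neg\theta(z)$.
\begin{itemize}
\item If $e\notin I\cup J$, let $t$ follow $s$ on a geodesic to $e$. Then $t\notin I\cup J$, so $t\not\models\theta(z)$.
\item If $e\in I$, then $\sigma'(\varphi)$ gives a successor $t$ satisfying $\D^{\leq l-1}\sigma'(\chi)\wedge\neg\sigma'(z)$. As $\sigma'(\chi)$ is false throughout $J$, we have $t\notin J$. So $t\not\models\theta(z)$.
\item If $e\in J$, then $\sigma'_{k}(\varphi)$ gives a successor $t$ satisfying $\D^{\leq l-1}\sigma'_{k}(\chi)\wedge\neg\sigma'_{k}(z)$. As $\sigma'_{k}(\chi)$ is false throughout $I$, we have $t\notin I$. So $t\not\models\theta(z)$.
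\end{itemize}
Hence $\theta$ is a unifier of $\varphi$.
\end{proof}

\begin{lemma}\label{l:f3}
Condition (b) of Lemma~\ref{l:test} holds.
\end{lemma}
\begin{proof}
Let $\sigma$ be a unifier with $N$ variables, let $k>2^{N(l-1)}$ and suppose $\sigma\preceq\sigma_{k}$.

Let $H$ be the frame with a state $\omega$ and states $c_{j,i}$, for $1\leq j\leq k$ and $0\leq i\leq l$.
Every state sees itself and $\omega$. The other edges are
\[
c_{j,i}\,R\,c_{j,i+1}\quad(i<l),\qquad c_{j,0}\,R\,c_{j-1,2}\quad(j\geq2).
\]
This frame is an $l$-funnel.
Let $V$ make $u_{j}$ true only at $c_{j,l}$, and $y$ true only at $\omega$ and at the states $c_{j,l}$.
Then $\chi_{j}$ is true exactly at $c_{j,l}$.
The state $c_{j,0}$ satisfies $\D^{m-1}\chi_{j}$, since $m-1\geq l$ and $H$ is reflexive.
It satisfies $\D^{\leq l-1}\chi_{j'}$ for no $j'\geq j$.
Hence, under $V^{\upsilon}$,
\begin{equation}\label{e:marks}
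\text{$\sigma(\chi)$ is true exactly at the $c_{j,l}$, and each $c_{j,0}$ satisfies $\sigma(z)\wedge\neg\sigma(y)$.}
\end{equation}

By the choice of $k$, there are $a<a'$ such that, under $V^{\upsilon}$, the states $c_{a,i}$ and $c_{a',i}$ satisfy the same variables of $\sigma$ for all $i\in\{2,\ldots,l\}$.
Build a new model $H^{*}$ as follows.
Keep $\omega$ and the states $c_{j,i}$ with $a<j\leq a'$, with the valuation $V^{\upsilon}$.
Redirect the edge from $c_{a+1,0}$ to $c_{a,2}$ so that it ends in $c_{a',2}$.
Add a root $\rho$, with any valuation, that sees itself, $\omega$ and all the remaining $c_{j,0}$.

In $H^{*}$, every $c_{j,2}$ is seen by some $c_{j',0}$.
So $\dist(\rho,c_{j,i})=i$ for $i\geq2$, and $\dist(\rho,c_{j,1})=2\leq l$.
It follows that the frame of $H^{*}$ is an $l$-funnel, and hence an $\L$-frame.

The identity, together with the pairs $(c_{a',i},c_{a,i})$ for $i\geq2$, is a bisimulation for the variables of $\sigma$ between $H^{*}$ without $\rho$ and $(H,V^{\upsilon})$.
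So (\ref{e:marks}) still holds at the states other than $\rho$.
Also $\rho\not\models\sigma(\chi)$, because $\rho$ sees a state refuting $\sigma(y)$.
Thus $\rho\models\neg\sigma(\chi)\wedge\D^{\leq l}\sigma(\chi)$.
But its successors $\rho$ and $\omega$ refute $\D^{\leq l-1}\sigma(\chi)$, and its other successors satisfy $\sigma(z)$.
So $\sigma(\varphi)$ is false at $\rho$: a contradiction.
\end{proof}

\begin{proposition}\label{p:funnel}
Let $m>l\geq2$.
Every logic that contains $\D^{m}x\rightarrow\D^{\leq l}x$ and is valid in all $l$-funnels is nullary.
In particular, $\K+(\Box^{l}x\rightarrow\Box^{m}x)$ and $\K+(\D^{l+1}x\rightarrow\D^{\leq l}x)$ are nullary, and so are their extensions by $(\mathbf{D})$, $(\mathbf{T})$ or any confluence axioms.
\end{proposition}
\begin{proof}
By Lemmas~\ref{l:test} and~\ref{l:f1}--\ref{l:f3}.
\end{proof}

\section{About the nullariness of logics of one-way paths}\label{s:paths}

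We consider two frames on $\N$.
In $P$, the state $t+1$ sees only $t$, and $0$ sees only itself.
The frame $P^{\circ}$ is obtained from $P$ by letting every state also see itself and $0$.
Since the relation of $P$ is a function, $P$ validates every balanced axiom.
The frame $P^{\circ}$ validates every confluence axiom and every reduction axiom $\Box^{l}x\rightarrow\Box^{m}x$ with $m\leq l$.
In this section, $\L$ is any logic valid in $P$ or in $P^{\circ}$.

For $i,j\in\{0,1,2,3\}$, write $i\rhd j$ if $i$ and $j$ are distinct members of $\{0,1,2\}$, or if $(i,j)=(0,3)$.
Let
\[
\varphi::=\bigwedge_{i\neq j}\neg(x_{i}\wedge x_{j})\wedge\bigwedge_{i\leq2}\Big(x_{i}\rightarrow\D\bigvee_{i\rhd j}x_{j}\Big).
\]
Let $\iota$ send every $x_{i}$ to $\bot$.
For $k\geq1$, take variables $z_{t,i}$ with $1\leq t\leq k$ and $i\leq3$.
Let $\zeta_{t,i}$ say that $z_{t,i}$ is the only true one among them.
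Put $\gamma_{1,3}::=\zeta_{1,3}$ and $\gamma_{1,i}::=\bot$ for $i\leq2$, and define
\[
\gamma_{t+1,i}::=\zeta_{t+1,i}\wedge\D\bigvee_{i\rhd j}\gamma_{t,j},
\qquad
\sigma_{k}(x_{i})=\bigvee_{1\leq t\leq k}\gamma_{t,i}.
\]
By construction, $\iota$ and $\sigma_{k}$ are unifiers of $\varphi$ already in $\K$.

\begin{lemma}\label{l:p1}
Condition (a) of Lemma~\ref{l:test} holds.
\end{lemma}
\begin{proof}
Let $\sigma\preceq\iota$ be a unifier and put $\alpha::=\bigvee_{i}\sigma(x_{i})$.
Obtain the unifier $\sigma'_{k}$ from $\sigma_{k}$ by replacing each $z_{t,i}$ by $z_{t,i}\wedge\neg\alpha$.
Define $\theta(x_{i})=\sigma(x_{i})\vee\sigma'_{k}(x_{i})$.
Each $\sigma'_{k}(x_{i})$ implies $\neg\alpha$, so the formulas $\theta(x_{i})$ are mutually exclusive.
The second conjunct of $\varphi$ is preserved by taking disjunctions of unifiers.
So $\theta$ is a unifier.
Substituting $\bot$ for the $z_{t,i}$ gives $\theta\preceq\sigma$, and $\upsilon_{0}$ witnesses $\theta\preceq\sigma_{k}$.
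\end{proof}

\begin{lemma}\label{l:p2}
Condition (b) of Lemma~\ref{l:test} holds.
\end{lemma}
\begin{proof}
Let $\sigma$ be a unifier of degree $d$, let $k=d+2$ and suppose $\sigma\preceq\sigma_{k}$.
We work in whichever of $P$ and $P^{\circ}$ is an $\L$-frame.
Under a given valuation, the {\it label} of a state is the unique $i$ such that $\sigma(x_{i})$ is true there, if such an $i$ exists.

Call $r=(r_{1},\ldots,r_{k})$ {\it legal} if $r_{1}=3$ and $r_{t+1}\rhd r_{t}$ for all $t<k$.
For legal $r$, let $V_{r}$ make $z_{t,r_{t}}$ true exactly at $t$, and all other variables false everywhere.
Under $V_{r}^{\upsilon}$, the state $t\in\{1,\ldots,k\}$ has label $r_{t}$, and $0$ has no label.

Obtain $Y_{r}$ from $V_{r}^{\upsilon}$ by giving the state $1$ the same valuation as the state $0$.
Let $c_{t}$ be the label of $t$ under $Y_{r}$.
Since $\{0,\ldots,t\}$ is a generated subframe, $c_{t}$ depends only on $r_{1},\ldots,r_{t}$.
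The state $0$ still has no label.
Neither has the state $1$, which is now bisimilar to $0$.

We choose $r$ step by step so that $c_{t}\neq r_{t}$ for all $t$, where an undefined label counts as different from every number.
This holds for $t=1$.
Given $r_{1},\ldots,r_{t}$ with $c_{t}\neq r_{t}$, choose $r_{t+1}$ as follows:
\begin{itemize}
\item if $t=1$, let $r_{t+1}=0$,
\item if $t>1$ and $c_{t}\in\{0,1,2\}$, let $r_{t+1}=c_{t}$,
\item otherwise, let $r_{t+1}\in\{1,2\}\setminus\{r_{t}\}$.
\end{itemize}
In each case $r_{t+1}\leq2$ and $r_{t+1}\rhd r_{t}$, whereas $r_{t+1}\rhd c_{t}$ fails.
Suppose $c_{t+1}=r_{t+1}$.
By $\sigma(\varphi)$, the state $t+1$ sees some $u$ with $r_{t+1}\rhd c_{u}$.
But $u$ is one of $t+1$, $t$ and $0$, and none of these qualifies.
So $c_{t+1}\neq r_{t+1}$.

In the end $c_{k}\neq r_{k}$.
However, $Y_{r}$ and $V_{r}^{\upsilon}$ differ only at the state $1$, and $\dist(k,1)=d+1$.
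This contradicts locality.
\end{proof}

\begin{proposition}\label{p:paths}
Every logic valid in $P$ or in $P^{\circ}$ is nullary.
\end{proposition}
\begin{proof}
By Lemmas~\ref{l:test}, \ref{l:p1} and~\ref{l:p2}.
\end{proof}

\section{About the nullariness of Geach logics with bounded return}\label{s:return}

In this section, $\L$ is a Geach logic that is not weakly transitive and satisfies~(\ref{e:return}) for some $h\geq0$ and $b\geq1$.
A state of an $\L$-frame is {\it inner} if it ends a walk of length $h$.
Successors of inner states are inner.
By~(\ref{e:return}), if $s$ is inner and $\dist(s,t)$ is finite, then $\dist(t,s)\leq b\cdot\dist(s,t)$.

Put $B=b+1$ and $M=4bB+1$.
Take a variable $x_{i}$ for each residue $i$ modulo $M$.
Let $\psi$ be the conjunction of a formula saying that exactly one $x_{i}$ is true and of the formulas
\[
x_{i}\rightarrow\Box\bigvee_{-b\leq j\leq b}x_{i+j}.
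\]
Let $\varphi::=\Box^{h}\psi$.
Thus $\sigma$ is a unifier iff, in every model on an $\L$-frame, it gives each inner state a unique {\it label} modulo $M$, and labels change by at most $b$ along edges between inner states.

Let $\iota$ give every state the label $0$.
Let $\delta(s)$ be the least distance from $s$ to a state satisfying the variable $y$.
Let $\sigma_{k}$ give $s$ the label $\min(k,\delta(s))$ modulo $M$; this is expressed by Boolean combinations of the formulas $\D^{\leq j}y$ with $j<k$.
If $s$ is inner and $sRt$, then $\delta(s)\leq\delta(t)+1$ and $\delta(t)\leq\delta(s)+b$.
So $\sigma_{k}$ is a unifier.

\begin{lemma}\label{l:r1}
Condition (a) of Lemma~\ref{l:test} holds.
\end{lemma}
\begin{proof}
Let $\sigma\preceq\iota$ be a unifier of degree $d$, let $N=(d+1)b$ and let $z$ be a fresh variable.
Obtain $\sigma'$ from $\sigma$ by replacing each of its variables $w$ by $(\Box^{\leq N}z\wedge w)\vee(\neg\Box^{\leq N}z\wedge\upsilon_{0}(w))$.
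Obtain $\sigma'_{k}$ from $\sigma_{k}$ by replacing $y$ by $y\vee\D^{\leq N}z$.
Both are unifiers. Define
\[
\theta(x_{i})=(z\wedge\sigma'(x_{i}))\vee(\neg z\wedge\sigma'_{k}(x_{i})).
\]
Substituting $\top$ and $\bot$ for $z$ shows that $\theta\preceq\sigma$ and $\theta\preceq\sigma_{k}$.

Clearly $\theta$ gives each inner state a unique label.
Let $sRt$ with $s$ inner.
If $z$ has the same truth value at $s$ and $t$, the condition on their labels is inherited from $\sigma'$ or from $\sigma'_{k}$.
Otherwise, every state at distance at most $d$ from $s$ or from $t$ reaches both $s$ and $t$ within $N$ steps.
So it satisfies $\neg\Box^{\leq N}z\wedge\D^{\leq N}z$.
By locality, both $\sigma'$ and $\sigma'_{k}$ then give $s$ and $t$ the label $0$.
Hence $\theta$ is a unifier.
\end{proof}

\begin{lemma}\label{l:r2}
Condition (b) of Lemma~\ref{l:test} holds.
\end{lemma}
\begin{proof}
Let $\sigma$ be a unifier of degree $d$.
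Put $n=2b(d+1)+1$ and $k=Bn$, and suppose $\sigma\preceq\sigma_{k}$.

By Lemma~\ref{l:geodesic}, some $\L$-frame has a geodesic of length $h+k$.
Discard its first $h$ states, and let $F$ be the subframe generated by the remaining ones.
By~(\ref{e:return}), every state of $F$ lies on a closed walk of length $B$.
So $F$ is serial, and $F\times F$ is an $\L$-frame all of whose states are inner.

For $0\leq i\leq n$, let $g_{i}$ be the state of the geodesic lying $Bi$ steps before its end.
Then $\dist(g_{i},g_{0})=Bi$, $g_{i}R^{B}g_{i}$ and, for $i<n$, $g_{i+1}R^{B}g_{i}$.
On $F$, let $V$ make $y$ true only at $g_{0}$, and put $Y=V^{\upsilon}$.
Under $Y$, the unifier $\sigma$ gives $g_{i}$ the label $Bi$.

Define a valuation on $F\times F$ as follows.
The state $(s,t)$ copies the values of $Y$ at $s$ if $\dist(t,g_{0})\leq bd$, and the values of $Y$ at $t$ otherwise.
Let $\ell(i,j)$ be the label that $\sigma$ gives to $(g_{i},g_{j})$, for $0\leq i\leq n$ and $0\leq j\leq d+1$.
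\begin{itemize}
\item If $\dist(g_{0},t)\leq d$ then $\dist(t,g_{0})\leq bd$. By locality and the first projection, $\ell(i,0)=Bi$.
\item If $\dist(g_{d+1},t)\leq d$ then $\dist(t,g_{0})\geq B(d+1)-d>bd$. By locality and the second projection, $\ell(i,d+1)=B(d+1)$ for all $i$.
\end{itemize}

Two adjacent points of this grid are joined by a walk of length $B$ in $F\times F$.
So the difference of their labels is represented by a unique integer in $[-bB,bB]$.
Around a unit square, these integers add up to a multiple of $M$ of absolute value at most $4bB<M$, that is, to $0$.
Hence they also add up to $0$ around the boundary of the grid.
But the row $j=0$ contributes $nB$, and the row $j=d+1$ contributes $0$.
The two sides contribute at most $2(d+1)bB<nB$ in absolute value: a contradiction.
\end{proof}

\begin{proposition}\label{p:return}
Every Geach logic that satisfies~(\ref{e:return}) for some $h\geq0$ and $b\geq1$ and is not weakly transitive is nullary.
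\end{proposition}
\begin{proof}
By Lemmas~\ref{l:test}, \ref{l:r1} and~\ref{l:r2}.
\end{proof}

\section{About the unification type of Geach logics}

\begin{proposition}\label{p:geach}
A Geach logic $\L$ is nullary in each of the following cases:
\begin{enumerate}
\item $\L$ is axiomatized by confluence and reduction axioms, none of which is $\Box x\rightarrow\Box^{m}x$ with $m\geq2$,
\item $\L$ is not weakly transitive.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1)$: If all the reduction axioms $\Box^{l}x\rightarrow\Box^{m}x$ of $\L$ have $m\leq l$, then $\L$ is valid in $P^{\circ}$ and Proposition~\ref{p:paths} applies.
Otherwise, choose one with $m>l$ and $l$ as small as possible.
Then $l\geq2$, the logic $\L$ contains $\D^{m}x\rightarrow\D^{\leq l}x$, and all its axioms are valid in $l$-funnels.
So Proposition~\ref{p:funnel} applies.

$(2)$: No axiom of $\L$ is $\Box x\rightarrow\Box^{m}x$ with $m\geq2$, since this would make $\L$ weakly transitive.
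So if $\L$ has no return axiom, $(1)$ applies.
If it has one, then by Lemma~\ref{l:cases} either $\L$ is valid in $P$ or it satisfies~(\ref{e:return}).
We conclude by Proposition~\ref{p:paths} or Proposition~\ref{p:return}.
\end{proof}

The next lemma uses the familiar argument for $\S5$~\cite{BG11,Dzik}.

\begin{lemma}\label{l:unitary}
A weakly transitive and weakly symmetric Geach logic $\L$ is unitary.
\end{lemma}
\begin{proof}
There is $r$ such that, in all $\L$-frames, ``$\dist(s,t)\leq r$'' is an equivalence relation containing $R$.
Let $\gamma$ be a unifier of a formula $\varphi$.
For $x$ in $\varphi$, put
\[
\sigma(x)=(\Box^{\leq r}\varphi\wedge x)\vee(\neg\Box^{\leq r}\varphi\wedge\gamma(x)).
\]
On each equivalence class, either $\varphi$ is true throughout and $\sigma$ changes nothing, or $\sigma$ agrees with $\gamma$.
So $\sigma$ is a unifier.
For any unifier $\tau$ we have $\tau(\Box^{\leq r}\varphi)\in\L$, so $\tau$ itself witnesses $\sigma\preceq\tau$.
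\end{proof}

We also use two published results on elementary unification: $\S4$ is finitary and not unitary~\cite{Ghilardi}, and $\S4.2$ is unitary~\cite{GS}.

\begin{proposition}\label{p:main}
Let $\L$ be a Geach logic containing $\Box x\rightarrow x$.
For elementary unification,
\begin{enumerate}
\item $\L$ is finitary if $\L=\S4$,
\item $\L$ is unitary if $\L=\S4.2$, or if $\L$ is weakly transitive and weakly symmetric,
\item $\L$ is nullary in all other cases.
\end{enumerate}
\end{proposition}
\begin{proof}
Items $(1)$ and $(2)$ follow from the cited results and Lemma~\ref{l:unitary}.
For $(3)$, by Proposition~\ref{p:geach} we may assume that $\L$ is weakly transitive, and hence that it is not weakly symmetric.
All $\L$-frames are reflexive.

Suppose $\L$ has a return axiom $\G(k,l,m,0)$.
If $sRt$ in an $\L$-frame, then $sR^{k}t$ and $sR^{m}s$, so $tR^{l}s$.
Thus $\L$ is weakly symmetric, which is excluded.

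Suppose $\L$ has an axiom $\Box x\rightarrow\Box^{m}x$ with $m\geq2$.
Then all $\L$-frames are preorders.
Preorders validate all reduction axioms, and all confluence axioms $\G(k,l,m',n)$ with $k=0$ or $m'=0$.
On preorders, every other confluence axiom is equivalent to $\G(1,1,1,1)$.
By Lemma~\ref{l:LS}, $\L$ is $\S4$ or $\S4.2$, which is excluded.

So Proposition~\ref{p:geach}$(1)$ applies.
\end{proof}

Likewise, by Proposition~\ref{p:geach} and Lemma~\ref{l:unitary}, a Geach logic containing $(\mathbf{B})$ is unitary if it is weakly transitive and nullary otherwise.

\section{Outside the family of Geach logics}\label{s:outside}

\paragraph{Classes closed under direct products}

\begin{lemma}\label{l:back}
Let $C$ be a class of frames closed under binary direct products, whose logic is not weakly transitive.
There is $e\in\N$ such that, for all $n$, some frame in $C$ has a geodesic $w_{0},\ldots,w_{n}$ in which $w_{j}Rw_{i}$ implies $j\leq i+e$.
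\end{lemma}
\begin{proof}
Suppose first that for all $i<j\leq n$, some walk $w_{0},\ldots,w_{n}$ in a frame of $C$ does not satisfy $w_{j}Rw_{i}$.
For fixed $n$, take the product of these finitely many walks and of a geodesic of length $n$.
It is a geodesic, as required, with $e=0$.

Otherwise there are $i_{0}<j_{0}\leq n_{0}$ such that every walk $w_{0},\ldots,w_{n_{0}}$ in a frame of $C$ satisfies $w_{j_{0}}Rw_{i_{0}}$.
Put $e=j_{0}-i_{0}$ and take a geodesic $w_{0},\ldots,w_{n+2n_{0}}$.
Suppose $w_{j}Rw_{i}$, where $n_{0}\leq i<j\leq n_{0}+n$.
Consider the walk of length $n_{0}$ that begins $w_{j-i_{0}},\ldots,w_{j},w_{i},w_{i+1},\ldots$
It shows that $w_{i+e-1}Rw_{j}$.
Since we are on a geodesic, $j\leq i+e$.
So the middle part $w_{n_{0}},\ldots,w_{n_{0}+n}$ is as required.
\end{proof}

\begin{proposition}\label{p:products}
Let $\L$ be determined by a class of frames closed under binary direct products.
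If $\L$ is not weakly transitive, then it is nullary for unification with parameters.
\end{proposition}
\begin{proof}
Take $e$ from Lemma~\ref{l:back}.
Take a parameter $q$ and a parameter $p_{i}$ for each residue $i$ modulo $e+2$.
Put
\[
\boxplus\psi::=\bigwedge_{i}(p_{i}\rightarrow\Box(p_{i+1}\rightarrow\psi)),
\qquad
\varphi::=x\rightarrow(\neg q\wedge\boxplus x).
\]
Let $\iota(x)=\sigma_{0}(x)=\bot$ and $\sigma_{k+1}(x)=z\wedge\neg q\wedge\boxplus\sigma_{k}(x)$.
By induction, $\sigma_{k}(x)$ implies $\sigma_{k+1}(x)$, so each $\sigma_{k}$ is a unifier.

For (a), put $\theta(x)=\sigma(x)\vee\sigma_{k}(x)$.
This is a unifier because $\boxplus$ is monotone.
Substituting $\bot$ for $z$ gives $\theta\preceq\sigma$, and $\upsilon_{0}$ witnesses $\theta\preceq\sigma_{k}$.

For (b), let $\sigma$ be a unifier of degree $d$, let $n=d+1$ and suppose $\sigma\preceq\sigma_{n+1}$.
Take a geodesic $w_{0},\ldots,w_{n}$ as in Lemma~\ref{l:back}.
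Let $V$ make $p_{i}$ true exactly at the $w_{j}$ with $j\equiv i$ modulo $e+2$, make $z$ true everywhere and make $q$ true nowhere.
If $w_{j}Rw_{i}$ then $j-e\leq i\leq j+1$.
So if moreover $i\equiv j+1$, then $i=j+1$.
By induction on $t$, it follows that $\sigma_{t+1}(x)$ is true at $w_{n-t}$.
Hence $\sigma(x)$ is true at $w_{0}$ under $V^{\upsilon}$.

Now modify $V^{\upsilon}$ by making $q$ true at $w_{n}$.
By locality, $\sigma(x)$ is still true at $w_{0}$.
By $\sigma(\varphi)$, it is true at $w_{1},\ldots,w_{n}$ in turn, and $q$ is false at $w_{n}$: a contradiction.
\end{proof}

\paragraph{The recession frame}
In Makinson's recession frame~\cite{Makinson}, the states are the natural numbers, and $s$ sees $t$ iff $t\geq s-1$.
Let $\mathbf{Rec}$ be its logic.
Since $\dist(n,0)=n$, this logic is not weakly transitive.

\begin{proposition}\label{p:recession}
$\mathbf{Rec}$ is unitary for elementary unification, and nullary for unification with parameters.
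\end{proposition}
\begin{proof}
{\bf ---~Elementary unification:}
Let $\varphi$ be unifiable, of degree $r$.
Every formula without atoms is equivalent to $\top$ or to $\bot$, so $\varphi$ has a unifier $\gamma$ with values in $\{\top,\bot\}$.
The {\it profile} of a state is the set of formulas of degree at most $r$, in the variables of $\varphi$, that are true at it.
There are finitely many profiles, say $K$, and each is defined by a formula $\pi$.

Given a valuation $V$, let $E$ be the set of states refuting $\varphi$.
We define a valuation $V'$ of the variables of $\varphi$.
If $E$ is empty, let $V'=V$.
If $E$ is infinite, let $V'=V^{\gamma}$.
Otherwise, let $a=\max E$.
Let $b\geq a+3$ be least such that the profile of $b-1$ occurs again at some state $t\geq b$.
Two of the states $a+2,\ldots,a+K+2$ have the same profile, so $b\leq a+K+2$.
Let $V'$ give each state $s$ the values of $V$ at $\max(s,b)$.

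In the first two cases, $\varphi$ is true everywhere under $V'$.
In the third case, we show by induction on $i\leq r$ that $s$ under $V'$ and $\max(s,b)$ under $V$ satisfy the same formulas of degree at most $i$.
This is clear for $i=0$.
If $s>b$, all successors of $s$ are at least $b$, and the induction step is immediate.
If $s\leq b$, then $\max(t,b)$ ranges over all states $\geq b$ as $t$ ranges over the successors of $s$.
The state $b$ has just one more successor, $b-1$, and its profile occurs among those states.
This completes the induction.
Since $b>a$, the formula $\varphi$ is again true everywhere under $V'$.

It remains to define $V'$ by a substitution.
The formula $\eta::=\Box\D\neg\varphi$ is true everywhere if $E$ is infinite, and nowhere otherwise.
For $j\geq2$, put $\delta_{j}::=\D^{j}\neg\varphi\wedge\neg\D^{j-1}\neg\varphi$.
In the third case, $\D^{j}\neg\varphi$ defines $\{0,\ldots,a+j\}$ for $j\geq1$, so $\delta_{j}$ defines $\{a+j\}$.
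In the other two cases, $\delta_{j}$ is true nowhere.
For $3\leq j\leq K+2$, put
\begin{align*}
\rho_{j}&::=\bigvee_{\pi}\big(\D^{K}(\delta_{j-1}\wedge\pi)\wedge\D^{K}(\neg\D^{j-1}\neg\varphi\wedge\pi)\big),\\
\beta_{j}&::=\D^{j}\neg\varphi\wedge\rho_{j}\wedge\bigwedge_{3\leq i<j}\neg\rho_{i}.
\end{align*}
A state $s\leq a+K+2$ reaches every state $\geq a+2$ in $K$ steps.
Hence $\beta_{j}$ is true at $s$ iff we are in the third case and $s\leq a+j=b$.
For $x$ in $\varphi$, put
\[
\sigma(x)=(\eta\wedge\gamma(x))\vee\bigvee_{j}\big(\beta_{j}\wedge\D^{K}(\delta_{j}\wedge x)\big)\vee\Big(\neg\eta\wedge\bigwedge_{j}\neg\beta_{j}\wedge x\Big).
\]
Then $V^{\sigma}=V'$ on the variables of $\varphi$, for every $V$.
So $\sigma$ is a unifier.
If $\tau$ is any unifier, then $E$ is empty under every valuation $V^{\tau}$.
So $\tau$ itself witnesses $\sigma\preceq\tau$.

\noindent{\bf ---~Unification with parameters:}
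Let $p$ and $q$ be parameters and let $\varphi::=(q\wedge\D x)\rightarrow\D p$.
Put $\iota(x)=\bot$ and $\sigma_{k}(x)=z\wedge\D^{k}p\wedge\neg\D^{k+2}q$.
Suppose $s\models q$ and $t\models\sigma_{k}(x)$.
Then $s<t-k-2$, and $p$ is true at some state $\geq t-k$, so $s\models\D p$.
Thus $\sigma_{k}$ is a unifier.
Condition (a) holds with $\theta(x)=\sigma(x)\vee\sigma_{k}(x)$, as in Proposition~\ref{p:products}.

For (b), let $\sigma$ be a unifier of degree less than $k$ with $\sigma\preceq\sigma_{k}$.
Let $V$ make $p$ true only at $0$, $z$ true everywhere and $q$ true nowhere.
Then $\sigma(x)$ is true at $k$ under $V^{\upsilon}$.
Modify $V^{\upsilon}$ at $0$ by making $p$ false and $q$ true.
By locality, $\sigma(x)$ is still true at $k$, so $\sigma(\varphi)$ is false at $0$: a contradiction.
\end{proof}

\section{Conclusion}

We have determined the elementary unification type of all Geach logics that contain $(\mathbf{T})$, that contain $(\mathbf{B})$, or that are not weakly transitive.
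The good behaviour of $\S4$ turns out to be isolated.
It is the only finitary reflexive Geach logic, and allowing shortcuts of two steps instead of one already makes unification nullary.

Two questions remain.
First, our results do not classify the weakly transitive Geach logics that lack $(\mathbf{T})$, are not weakly symmetric, and have a return axiom or an axiom $\Box x\rightarrow\Box^{m}x$ with $m\geq2$.
The logics $\K4$ and $\K5$ belong to this group.
Second, Proposition~\ref{p:recession} shows that a logic can be unitary for elementary unification without being weakly transitive.
With parameters we know of no such example, and Proposition~\ref{p:products} excludes it for classes closed under direct products.
We do not know whether every normal modal logic that is not weakly transitive is nullary with parameters.

\begin{thebibliography}{99}
\bibitem{BF} Baader, F., Fern\'andez Gil, O.: The unification type of an equational theory may depend on the instantiation preorder: from results for single theories to results for classes of theories. arXiv:2601.08710 (2026).
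\bibitem{BG11} Baader, F., Ghilardi, S.: Unification in modal and description logics. Logic Journal of the IGPL {\bf 19} (2011) 705--730.
\bibitem{KT} Balbiani, P.: Remarks about the unification type of several non-symmetric non-transitive modal logics. Logic Journal of the IGPL {\bf 27} (2019).
\bibitem{KD} Balbiani, P., Gencer, \c{C}.: $\mathbf{KD}$ is nullary. Journal of Applied Non-Classical Logics {\bf 27} (2017).
\bibitem{KB} Balbiani, P., Gencer, \c{C}.: About the unification type of simple symmetric modal logics. arXiv:1902.03770 (2019).
\bibitem{BGRT} Balbiani, P., Gencer, \c{C}., Rostamigiv, M., Tinchev, T.: Remarks about the unification types of some locally tabular normal modal logics. Logic Journal of the IGPL {\bf 31} (2023).
\bibitem{BT} Balbiani, P., Tinchev, T.: Unification in modal logic $\mathbf{Alt}_{1}$. In: Advances in Modal Logic 11. College Publications (2016).
\bibitem{BRV} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001).
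\bibitem{Dzik} Dzik, W.: Unification Types in Logic. Wydawnictwo Uniwersytetu \'Sl\k{a}skiego (2007).
\bibitem{DKW} Dzik, W., Kost, S., Wojtylak, P.: Finitary unification in locally tabular modal logics characterized. Annals of Pure and Applied Logic {\bf 173} (2022).
\bibitem{Ghilardi} Ghilardi, S.: Best solving modal equations. Annals of Pure and Applied Logic {\bf 102} (2000) 183--198.
\bibitem{GS} Ghilardi, S., Sacchetti, L.: Filtering unification and most general unifiers in modal logic. Journal of Symbolic Logic {\bf 69} (2004) 879--906.
\bibitem{Jerabek} Je\v{r}\'abek, E.: Blending margins: the modal logic $\K$ has nullary unification type. Journal of Logic and Computation {\bf 25} (2015) 1231--1240.
\bibitem{LS} Lemmon, E., Scott, D.: An Introduction to Modal Logic. Blackwell (1977).
\bibitem{Lukashov} Lukashov, N.: Unification and admissible rules in modal logics $\K+\Box^{n}\bot$. arXiv:2612.29016 (2026).
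\bibitem{Makinson} Makinson, D.: A normal modal calculus between T and S4 without the finite model property. Journal of Symbolic Logic {\bf 34} (1969) 35--38.
\bibitem{MS} Marra, V., Spada, L.: Duality, projectivity, and unification in \l{}ukasiewicz logic and MV-algebras. Annals of Pure and Applied Logic {\bf 164} (2013) 192--210.
\bibitem{Pawlowski} Pawlowski, P.: Unification for modal logic K is undecidable. A short note. arXiv:2612.01898 (2026).
\end{thebibliography}
\end{document}
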